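# Faster scheduling of a sequence of tasks with piecewise linear completion and idle time costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We look for optimal execution times of $n$ sequenced tasks whose completion costs, idle time costs and nondecreasing start time functions are piecewise linear. Sourd gave the bound $O(nNP)$, where $N$ counts the segments of the completion costs and start time functions, and $P$ is the product of the numbers of segments of the idle time costs. We give exact randomized algorithms and bound their expected number of arithmetic operations. For convex idle time costs with $W-1$ bounded segments in all, the bound is $\tilde O(N\sqrt W+W)$, which is near-linear when these costs are linear. For arbitrary idle time costs with at most $\rho$ segments each, it is $\tilde O(N\sqrt{\rho P})$. Completion costs need not be convex, and durations may depend on time. We also show that any exponent below $3/2$ in the convex case would give a truly subcubic algorithm for detecting negative triangles.

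**Subject:** Production/Scheduling; Single machine; Irregular criterion. Mathematics; Piecewise linear; Dynamic programming; Randomized algorithms.

## 1 Introduction

Many scheduling and routing methods choose an order for the tasks and then compute the best execution times for that order. This timing step becomes difficult when a task has several preferred periods, when its duration depends on the hour, or when waiting has a price. Vidal et al. [19] survey its variants.

With constant durations, free idle time and convex piecewise linear completion costs, near-linear algorithms are known [8, 12]. Sourd [17] introduced the general model studied here and solved it by dynamic programming. His bound is $O(nNP)$, which becomes $O(nN)$ for linear idle time costs.

Related quadratic algorithms were given by Ibaraki et al. [15] for constant durations, by Hashimoto, Yagiura and Ibaraki [11] for time-dependent durations, and by Kolmogorov, Pock and Rolínek [16] for total variation problems. Blauth et al. [4] obtain a faster algorithm in a more restricted cost model. For constant durations, Hashimoto et al. [10] show that the problem is NP-hard in general and polynomial when the costs between consecutive tasks are convex. The dynamic programs for nonconvex completion costs write down a whole cost function after each task, so their worst case is at least quadratic.

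This paper avoids writing these functions down. The table compares the bounds. The notation is defined in § 2.1, and $\tilde O$ hides powers of the logarithm of its argument.

| Idle time costs | Bound stated in [17] | This paper (expected time) |
|---|---|---|
| linear | $O(nN)$ | $\tilde O(N)$ |
| linear on an allowed interval | $O(nN)$ | $\tilde O(N\sqrt n)$ |
| convex piecewise linear | $O(nNP)$ | $\tilde O(N\sqrt W+W)$ |
| piecewise linear | $O(nNP)$ | $\tilde O(N\sqrt{\rho P})$ |

All four bounds hold for real data and time-dependent durations, and none depends on the magnitude of the data. The schedule returned is always optimal.

Section 2 describes the problem. Section 3 treats convex idle time costs (Theorem 12), and Section 4 treats general ones (Theorem 15). Section 5 gives the reduction from negative triangles (Theorem 16).

## 2 Problem description

### 2.1 Problem definition

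Tasks $T_1,\dots,T_n$, with $n\ge2$, are processed in this order. If $T_i$ completes at $C_i$, it starts at $S_i(C_i)$, where $S_i$ is continuous, nondecreasing and piecewise linear. We minimize

$$\sum_{i=1}^n f_i(C_i)+\sum_{i=1}^{n-1}w_i\bigl(S_{i+1}(C_{i+1})-C_i\bigr).\tag{1}$$

The functions $f_i$ and $w_i$ are piecewise linear and lower semicontinuous. They may take the value $\infty$, though not everywhere, and $w_i=\infty$ on negative numbers. As in [17], a feasible instance is assumed to have an optimal schedule. The function $S_1$ plays no role and is taken to be the identity.

Let $\|g\|$ be the number of segments of $g$, including those where $g=\infty$. For $w_i$ they are counted on $\mathbb R^+$, so $\|w_i\|=1$ means that $w_i$ is linear. Put

$$N=\sum_{i=1}^n\|f_i\|+\sum_{i=2}^n\|S_i\|,\qquad P=\prod_{i<n}\|w_i\|,\qquad \rho=\max_{i<n}\|w_i\|.$$

A *bounded idle segment* is a bounded segment on which some $w_i$ is finite. Let $W$ be one plus the number of these segments, and let $\Lambda=\log(N+W)$. An arithmetic operation, a comparison or the drawing of a random index takes unit time.

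### 2.2 Modes and time horizon

Cut the curve $\{(S_i(C),C)\}$ at the breakpoints of $f_i$ and $S_i$, and discard the parts of infinite cost. The closures of the other parts are the *modes* of $T_i$. A mode is a segment of the $(S,C)$-plane, possibly a point, and it carries an affine cost. By lower semicontinuity, $f_i(C)$ is the least cost offered by a mode at $C$. The modes satisfy:

**(M)** Both coordinates are nondecreasing along each mode, and every point of a mode is coordinatewise at most every point of the next mode.

Let $\Gamma\ge2$ bound the absolute values of all breakpoints, of the slopes and intercepts of the $S_i$, and of the inverses of their nonzero slopes. Put $H=(2\Gamma)^{n+1}$ and $J=[-H,H]$.

**Lemma 1.** *A feasible instance has an optimal schedule with all start and end times in $J$.*

*Proof.* Fix the modes, the idle segments and the signs of the $C_i$ in an optimal schedule. This leaves a linear program over a pointed polyhedron, so some vertex is optimal. Its tight constraints have the form $C_i=b$, or $C_i=aC_{i+1}+b$ with $1/\Gamma\le a\le\Gamma$. In both forms $|b|\le2\Gamma$.

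At a vertex, every variable is connected by constraints of the second form to a variable fixed by one of the first form. Each such constraint turns a bound $x\ge2\Gamma$ into a bound $2\Gamma x$. Hence $|C_i|\le(2\Gamma)^n$ and $|S_i(C_i)|\le H$. □

We therefore intersect all modes with $J^2$. If a task is left without a mode, the instance is infeasible. From now on, (M) is the only property of the modes that we use.

### 2.3 Penalties

Until the end of Section 3, the $w_i$ are convex. Let $\Omega$ be larger than the absolute values of their slopes. Extend the finite part of $w_i$ to a convex function $\hat w_i$ on $\mathbb R$, with slope $-\Omega$ on its left and $\Omega$ on its right.

A schedule consists of $m=2n-1$ *stages*, in which tasks and idle periods alternate. Stage $k$ has $r_k$ modes, with $r_k=1$ for an idle period. For a set $I$ of stages, put $N_I=\sum_{k\in I}r_k$. The total over all stages is $O(N)$.

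The price of entering stage $k$ at $s\in J$ and leaving it at $t\in J$ in mode $\mu$ is the *kernel* $K_{k,\mu}(s,t)$. For an idle period it is $\hat w_i(t-s)$. For a task mode $\sigma_\mu$ with cost $f^\mu$, it is

$$K_{k,\mu}(s,t)=\min_{(S,C)\in\sigma_\mu}\ \Omega|s-S|+f^\mu(S,C)+\Omega|t-C|.$$

A *word* $c=c_1\cdots c_k$ chooses a mode for each of the first $k$ stages. Define

$$\phi_c(t)=\min\Bigl\{\sum_{l=1}^kK_{l,c_l}(y_{l-1},y_l)\ :\ y_0,\dots,y_{k-1}\in J,\ y_k=t\Bigr\},\tag{2}$$

with $\phi_c=0$ for the empty word. Each $\phi_c$ is finite, convex, piecewise linear and $\Omega$-Lipschitz on $J$.

**Lemma 2.** *For a word $c$ of length $m$, the limit $\phi_c^\infty(t)=\lim_{\Omega\to\infty}\phi_c(t)$ is the least cost of a schedule with modes $c$ and $C_n=t$. If the instance is feasible and $\Omega$ is large enough, any minimizer of (2) over all $c$ of length $m$ and all $y_0,\dots,y_m$ is an optimal schedule.*

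*Proof.* For fixed $c$, with $t$ either fixed or free, we minimize $F+\Omega G$ over a polytope. Here $F$ and $G\ge0$ are continuous, piecewise linear and independent of $\Omega$. The points with $G=0$ are the feasible schedules, and $F$ is their cost.

Subdivide the polytope so that $F$ and $G$ are affine on each cell. There are finitely many vertices and finitely many words. So for large $\Omega$, the minimizers are those that minimize $G$ first and $F$ second. □

We keep $\Omega$ symbolic. In Section 3, costs and slopes have the form $a+b\Omega$, while times and scale factors do not depend on $\Omega$. Comparisons are lexicographic, so a run coincides with the run for every sufficiently large real $\Omega$. The instance is infeasible exactly when the optimum has $b>0$.

## 3 Solving the problem with convex idle time costs

### 3.1 Recursive relationship

If $c$ has length $k-1$ and $\mu$ is a mode of stage $k$, then

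$$\phi_{c\mu}(t)=\min_{(S,C)\in\sigma_\mu}\ \phi_c(S)+f^\mu(S,C)+g(t-C).\tag{3}$$

For a task, $g=\Omega|\cdot|$, and (3) holds because $\phi_c$ is $\Omega$-Lipschitz. For an idle period, $\sigma_1$ is the diagonal of $J^2$, $f^1=0$ and $g=\hat w_i$. In both cases $g$ is convex and does not depend on $\mu$.

**Lemma 3.** *If $c\le c'$ letter by letter, then $\phi_c-\phi_{c'}$ is nondecreasing.*

*Proof.* We use induction on the length. Let $c\le c'$, $\mu\le\mu'$ and $t<t'$. We must show that

$$\phi_{c\mu}(t)+\phi_{c'\mu'}(t')\le\phi_{c\mu}(t')+\phi_{c'\mu'}(t).$$

Let $(S,C)$ and $(S',C')$ attain the two terms on the right in (3).

If $C\le C'$, use the same points for the two terms on the left. Convexity gives $g(t-C)+g(t'-C')\le g(t'-C)+g(t-C')$.

If $C>C'$, then (M) forces $\mu=\mu'$ and $S\ge S'$. Use $(S',C')$ for the first term on the left and $(S,C)$ for the second. What remains is $\phi_c(S')+\phi_{c'}(S)\le\phi_c(S)+\phi_{c'}(S')$, which is the induction hypothesis. □

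For $0<\mu<r_k$, call $(k,\mu)$ a *gate*, and let $x_{k,\mu}$ be the largest start time in mode $\mu$. Put $x_{k,0}=-H$ and $x_{k,r_k}=H$. All start times of mode $\mu$ then lie in $[x_{k,\mu-1},x_{k,\mu}]$.

A *chain* is a list $\mathcal L=(c^1,\dots,c^M)$ of distinct words of the same length $k_0$, nondecreasing letter by letter. Let $\preceq$ denote the lexicographic order. For $k\ge k_0$, consider all words $c$ of length $k$ that extend a word of $\mathcal L$. The *winner* $\operatorname{win}(k,t)$ is the $\preceq$-first among them that minimizes $\phi_c(t)$.

Put $\mathcal E_{k_0}=\mathcal L$ and

$$\mathcal E_k=\bigl\{c\mu:\ c\in\mathcal E_{k-1},\ \operatorname{win}(k-1,x_{k,\mu-1})\preceq c\preceq\operatorname{win}(k-1,x_{k,\mu})\bigr\},\tag{4}$$

where the first inequality is dropped for $\mu=1$ and the second for $\mu=r_k$.

**Lemma 4.** *Let $k>k_0$.*

*(a) If $c\mu$ is a winner of length $k$, then $c=\operatorname{win}(k-1,s)$ for some $s\in[x_{k,\mu-1},x_{k,\mu}]$.*

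*(b) $\mathcal E_k$ is a chain of $|\mathcal E_{k-1}|+r_k-1$ words, and it contains all winners of length $k$.*

*Proof.* (a) Let $(S,C)$ attain (3) at a point where $c\mu$ wins. Suppose $c\ne\operatorname{win}(k-1,S)$. Replacing $c$ by this winner gives either a cheaper word or an earlier word that costs no more, a contradiction.

(b) By induction, the winners of length $k-1$ lie in the chain $\mathcal E_{k-1}$. By Lemma 3, $\operatorname{win}(k-1,s)$ is then nondecreasing in $s$. So the words that receive the letters $1,\dots,r_k$ form consecutive intervals covering $\mathcal E_{k-1}$, and adjacent intervals share exactly one word. This gives the chain property and the count. By (a), every winner satisfies (4). □

Starting from the empty word, (4) yields a chain of $O(N)$ words that contains an optimal one. However, scanning the chain at every stage would take quadratic time.

### 3.2 Setting words aside

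Let $I$ be an interval of stages beginning at $k_0+1$, and let $\mathcal E$ be the chain (4) at the end of $I$. The *owner* $o(k,\mu)$ of a gate of $I$ is the index $j$ such that $c^j$ is a prefix of $\operatorname{win}(k-1,x_{k,\mu})$. Only owners influence the bounds in (4). Our aim is to recognize most of the other words in advance.

Given an integer *cut* $q(k,\mu)$ for each gate of $I$, define a *family* of words $e^1\le e^2\le\cdots$ on the stages of $I$ by

$$e^j_k=1+\#\{\mu:\ q(k,\mu)<j\}.\tag{5}$$

Let $\hat e^j$ be the family obtained with $q=o$. If $j$ owns no gate, then $\hat e^{j+1}=\hat e^j$, and by (4) the only extension of $c^j$ in $\mathcal E$ is $c^j\hat e^j$.

*Pair $j$* consists of $c^j$ and $c^{j+1}$. A word $e$ on $I$ *separates* pair $j$ if the function $\Delta=\phi_{c^je}-\phi_{c^{j+1}e}$ satisfies

$$\Delta(-H)\le0<\Delta(H).$$

This test takes four evaluations of functions $\phi$. If it fails, Lemma 3 shows that either $\Delta>0$ everywhere and $c^je$ never wins, or $\Delta\le0$ everywhere and $c^{j+1}e$ never wins. We call that word *dominated*.

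The next lemma shows that a successful test gives information about every stage of $I$. We write $e_{<k}$ for the part of $e$ before stage $k$.

**Lemma 5.** *Suppose that $e$ separates pair $j$. For $k\in I$, put $\mu=e_k$ and $\Delta_k=\phi_{c^je_{<k}}-\phi_{c^{j+1}e_{<k}}$. Then $\Delta_k\le0$ on $[-H,x_{k,\mu-1}]$ and $\Delta_k>0$ on $[x_{k,\mu},H]$.*

*Proof.* The function $\Delta_k$ is nondecreasing. If $\Delta_k(x_{k,\mu-1})=\delta>0$, then $\Delta_k\ge\delta$ at all start times of mode $\mu$. By (3), the difference is at least $\delta$ on all of $J$ after stage $k$, and hence after every later stage. This contradicts $\Delta(-H)\le0$. In the same way, $\Delta_k(x_{k,\mu})\le0$ would give $\Delta(H)\le0$. □

**Lemma 6.** *If the same word $e$ separates pairs $j-1$ and $j$, then $j$ owns no gate of $I$.*

*Proof.* Let $k\in I$ and $\mu=e_k$. By Lemma 5, $c^{j-1}e_{<k}$ costs no more than $c^je_{<k}$ at times up to $x_{k,\mu-1}$, and $c^{j+1}e_{<k}$ costs less from $x_{k,\mu}$ on. So $c^je_{<k}$ can win only in the open interval $(x_{k,\mu-1},x_{k,\mu})$.

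By Lemma 4(a) and induction on $k$, no other extension of $c^j$ of length $k-1$ is a winner. The open interval contains no point $x_{k,\mu'}$, so $j$ owns no gate of stage $k$. □

To use Lemma 6 we must guess separating words. We do so by binary search on data that are only nearly monotone, an idea familiar from testing sortedness [6].

Build a random binary search tree on the pairs $1,\dots,M-1$. In a subtree of $z$ pairs, the root is drawn uniformly among the ranks $\lfloor z/3\rfloor+1,\dots,z-\lfloor z/3\rfloor$. The height is $O(\log N)$.

Process the stages of $I$ in order. At stage $k$, the earlier cuts define the words $e^j_{<k}$ through (5). For each gate $(k,\mu)$, descend the tree. At node $a$, go left if

$$\phi_{c^ae^a_{<k}}(x_{k,\mu})\le\phi_{c^{a+1}e^a_{<k}}(x_{k,\mu}),$$

and go right otherwise. Let $q(k,\mu)$ be the number of pairs to the left of the place where the search leaves the tree. The resulting family is the *guess*.

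Call pair $j$ *regular* if neither $j$ nor $j+1$ is an owner and $\hat e^j$ separates it. Regularity depends only on $I$ and $\mathcal L$, not on the tree. Call a pair *reliable* if it and all its ancestors in the tree are regular.

**Lemma 7.** *The guess satisfies $e^j=\hat e^j$ for every reliable pair $j$. If $b$ pairs are irregular, the expected number of unreliable pairs is $O(b\log N)$.*

*Proof.* Assume the first claim for the stages before $k$. By Lemma 5, the search for $(k,\mu)$ goes left at a reliable node $a$ exactly when $\mu<\hat e^a_k$.

Let $j$ be reliable. Let $a$ be the last node of the search that is $j$ or an ancestor of $j$. Then $a$ is reliable too.

- If the search goes left at $a$, then $a\le j$. So $q(k,\mu)<j$ and $\mu<\hat e^a_k\le\hat e^j_k$.
- If it goes right at $a$, then $a\ge j$. So $q(k,\mu)\ge j$ and $\mu\ge\hat e^a_k\ge\hat e^j_k$.

Thus $q(k,\mu)<j$ if and only if $\mu<\hat e^j_k$, and (5) gives $e^j_k=\hat e^j_k$.

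A given pair becomes the root of a subtree of size $z$ that contains it with probability at most $3/z$. Summing over the depths, its own subtree has expected size $O(\log N)$. Summing over the irregular pairs proves the second claim. □

We can now state the algorithm.

```
Advance(I, L)
1. If I is a single stage, find the winners at its gates and return (4).
2. Compute the guess e^1, e^2, ...
3. Call c^j (1 < j < M) passive if e^j separates pairs j-1 and j.
   Let A be the chain of the other words.
4. Cut I into halves I1, I2 and compute Advance(I2, Advance(I1, A)).
   These calls give the owners, and hence the words ê^j.
5. Insert c^j ê^j into the result for each passive c^j.
6. For each pair j that contains no owner and is not separated by ê^j,
   delete the dominated word if it is present.
   Return the chain and the owners.
```

The first call has $I=\{1,\dots,m\}$ and the chain consisting of the empty word.

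**Lemma 8.** *Every call returns the correct owners and a subchain of $\mathcal E$ that contains all winners at the end of $I$. The whole run makes an expected number $O(N\log^2N)$ of evaluations $\phi_c(t)$. The same bound holds for the expected total size of the chains passed to the calls.*

*Proof.* Correctness is by induction, and step 1 is Lemma 4(b). By Lemma 6, $\mathcal A$ contains every owner, whatever the guess. So $\mathcal A$ and $\mathcal L$ have the same winners at the gates. By Lemma 4(a), the result of the first recursive call has the same later winners as $\mathcal A$. Step 4 therefore finds the owners and a subchain of $\mathcal E$ containing every winner that extends a word of $\mathcal A$. Step 5 adds the only extension in $\mathcal E$ of each passive word. Step 6 deletes no winner.

For the count, consider the words of the current call together with the passive words waiting in the enclosing calls. This population starts at one. It grows only in step 1, by $r_k-1$ at stage $k$. So the whole run makes $O(N)$ deletions. Let $d_I$ be the number of deletions during the call on $I$, including its subcalls. At each depth of the recursion, $\sum_I(N_I+d_I)=O(N)$.

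At most $2N_I$ pairs contain an owner. Every other irregular pair contains a word with no extension in the output, and such a word has lost an extension through a deletion. So at most $2N_I+2d_I$ pairs are irregular.

If pairs $j-1$ and $j$ are reliable, then $e^j=\hat e^j=\hat e^{j-1}$ separates both, and $c^j$ is passive. Applying Lemma 7 conditionally on the input of the call gives

$$\mathbb E|\mathcal A|=O\bigl((N_I+\mathbb E\,d_I)\log N\bigr).$$

Each subcall receives at most $|\mathcal A|+N_I$ words. The expected total input size is therefore $O(N\log N)$ at each of the $O(\log N)$ depths.

Steps 2, 3 and 6 make $O(N_I\log N+M)$ evaluations. In step 1 the winner is monotone in the gate, so bisection on the gates (see [2]) takes $O((M+r_k)\log N)$ evaluations. Step 1 occurs at no more than two depths. Summing proves the lemma. □

### 3.3 Piecewise linear functions

It remains to evaluate $\phi_c(t)$ quickly. We describe an interval of stages with fixed modes by a free part lying between two boundaries. This description is akin to the hourglasses of [9] and to the monotone decomposition of [20].

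For a convex piecewise linear function $\phi$ with compact domain, let the *response* $X_\phi(p)$ be the smallest minimizer of $\phi(t)-pt$. It is a nondecreasing, left-continuous step function. Each segment of $\phi$ gives one jump, located at the slope of the segment, whose height is the length of the segment. The set of all minimizers is $[X_\phi(p),X_\phi(p^+)]$.

For a function $g$ that is finite on $\mathbb R$, we use the same definition. We set $X_g(p)=-\infty$ when $p$ is at most the least slope of $g$, and $X_g(p)=+\infty$ when $p$ exceeds the greatest slope.

For a kernel $K$ on a product $J'\times J''$ of compact intervals, put $(\phi K)(t)=\min_s\phi(s)+K(s,t)$. Kernels are multiplied by the rule $(K_1K_2)(s,t)=\min_uK_1(s,u)+K_2(u,t)$.

**Definition 1.** *A* profile *of $K$ consists of numbers $\alpha>0$ and $\gamma$ and of nondecreasing left-continuous step functions $L,D,R$ with the following properties:*

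- *$L$ and $R$ are finite and $L\le R$, while $D$ may take the values $\pm\infty$;*
- *$D-L$ and $D-R$ are nondecreasing;*
- *for every convex piecewise linear $\phi$ with nonempty compact domain in $J'$,*

$$X_{\phi K}(p)=\operatorname{med}\bigl(L(p),\ \alpha X_\phi(\alpha p+\gamma)+D(p),\ R(p)\bigr),\tag{6}$$

*where* med *denotes the median.*

A *block* is the product of the kernels of consecutive stages in fixed modes. We also allow the zero kernel on $J^2$ as a factor.

**Lemma 9.** *A block and its transpose both have profiles. If the block contains $b$ bounded idle segments, then $D$ has at most $b$ jumps between finite values. The functions $L,D,R$ have $O(N+W)$ jumps.*

*Proof.* A *link* is a kernel $g(t-\alpha s)-\gamma s$ on some $J'\times J''$, where $\alpha>0$ and $g$ is finite, convex and piecewise linear. Transposing a link, or adding an affine function to it, gives a link.

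Infimal convolution of convex functions merges their segments in order of slope, so it adds their responses. Restriction to $J''$ projects the response onto $J''$. A link therefore satisfies (6) with $D=X_g$, $L=\min J''$ and $R=\max J''$.

Idle kernels and the zero kernel are links. Now consider a task mode.

- If $C=\alpha S+\beta$ along the mode, with $\alpha>0$, its kernel is the product of the links $\Omega|S-s|+f^\mu$ and $\Omega|t-\alpha S-\beta|$.
- Otherwise the mode is a product of two intervals, one of which is a point. Its kernel is the product of the links $\Omega|S-s|$, $f^\mu(S,C)$ and $\Omega|t-C|$.

For these task links, $X_g$ has no jump between finite values.

It remains to construct a profile of $K_1K_2$ from profiles of $K_1$ and $K_2$. Below, $L_2,D_2,R_2$ are evaluated at $p$, and $L_1,D_1,R_1$ at $\alpha_2p+\gamma_2$. Put $\Theta(y)=\operatorname{med}(L_2,\alpha_2y+D_2,R_2)$ and

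$$\alpha=\alpha_1\alpha_2,\quad\gamma=\alpha_1\gamma_2+\gamma_1,\quad L=\Theta(L_1),\quad R=\Theta(R_1),\quad D=\alpha_2D_1+D_2,\tag{7}$$

with $D=D_2$ wherever $D_2$ is infinite.

The response after both kernels is $\Theta(\operatorname{med}(L_1,z,R_1))$, where $z=\alpha_1X_\phi(\alpha p+\gamma)+D_1$. If $D_2$ is infinite, this equals $L=R$. Otherwise $\Theta$ is nondecreasing, so it commutes with the median. Since $[L,R]\subseteq[L_2,R_2]$, the response equals $\operatorname{med}(L,\alpha_2z+D_2,R)$. This proves (6).

The functions $L,D,R$ are nondecreasing. On the interval where $D$ is finite,

$$D-L=\operatorname{med}\bigl(\alpha_2D_1+D_2-L_2,\ \alpha_2(D_1-L_1),\ \alpha_2D_1+D_2-R_2\bigr).$$

This is a median of nondecreasing functions, so $D-L$ is nondecreasing. The same argument applies to $D-R$.

By (7), every jump of the new profile comes from a jump of one of the two old profiles. Every jump of $D$ between finite values comes from such a jump of $D_1$ or $D_2$. This gives the counts. Finally, the transpose of a product is the reversed product of the transposes. □

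The *record* of a block $K$ consists of these two profiles and the number $K(-H,-H)$.

We store a step function as a balanced tree of its jumps, together with the interval on which it is finite. Each subtree stores its size, the sum of the heights of its jumps, and the sum of height times location. Affine changes of the axes are kept as lazy tags, as in [1]. Updates copy the nodes they modify, so old versions remain available [5]. Evaluation, selection by rank, prefix sums, insertion, splitting and joining then take $O(\Lambda)$ time.

We need one more operation. If $Y$ is a stored step function such that $Y-L$ and $Y-R$ are nondecreasing, then $\operatorname{med}(L,Y,R)$ equals $L$, $Y$ and $R$ on three consecutive intervals. Binary search among the jumps of $Y$ finds these intervals. So a tree for the median can be *spliced* together in $O(\Lambda^2)$ time.

**Lemma 10.** *Given the records of $r$ consecutive blocks and $s,t\in J$, the value $(K_1\cdots K_r)(s,t)$ and optimal intermediate times can be computed in $O(r\Lambda^2\log 2r)$ time.*

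*Proof.* Let $r=1$. Apply (6) to a function whose domain is $\{s\}$. The response of $K(s,\cdot)$ is $\operatorname{med}(L,\alpha s+D,R)$, which we splice. A prefix sum gives $K(s,t)-K(s,-H)$. The transposed profile gives $K(s,-H)-K(-H,-H)$ in the same way, and the last term is in the record.

For $r>1$, put $h=\lfloor r/2\rfloor$, $\phi=(K_1\cdots K_h)(s,\cdot)$ and $\psi=(K_{h+1}\cdots K_r)(\cdot,t)$. It suffices to find a minimizer $u$ of $\phi+\psi$ in $O(r\Lambda^2)$ time and then recurse on both halves.

For a trial slope $p$, repeated use of (6) and of its right limit gives the intervals

$$\arg\min_u\,(\phi(u)-pu)\qquad\text{and}\qquad\arg\min_u\,(\psi(u)+pu)$$

in $O(r\Lambda)$ time. If they meet, any common point minimizes $\phi+\psi$. If the first lies to the left of the second, the same holds for all smaller $p$. If it lies to the right, the same holds for all larger $p$.

At a minimizer $u$, the set $\partial\phi(u)\cap(-\partial\psi(u))$ is a nonempty closed interval different from $\mathbb R$. Any finite endpoint of it is a successful trial slope. This endpoint is a jump of $X_\phi$ or the opposite of a jump of $X_\psi$. By (6), it lies in one of $3r$ sorted lists, namely the affine images of the jumps of the $r$ profiles.

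We search these lists by weighted medians, as in [7]. Take the median of what remains of each list, weighted by the number of remaining elements, and try the weighted median of these values. A failure discards at least a quarter of the candidates. There are $O(\Lambda)$ rounds, each taking $O(r\Lambda)$ time. □

**Lemma 11.** *If $K_1K_2$ contains $b$ bounded idle segments, its record can be computed from those of $K_1$ and $K_2$ in $O(b\Lambda+\Lambda^2)$ time.*

*Proof.* We follow (7). Rescale $L_1$, $D_1$ and $R_1$. Add $D_2$ to each of them by cutting at the ends of its finite range and inserting its at most $b$ jumps. This gives $D$. For $Y=\alpha_2L_1+D_2$, both $Y-L_2$ and $Y-R_2$ are nondecreasing, so $L$ is obtained by a splice. The function $R$ and the transposed profile are obtained likewise. Lemma 10 gives the value at $(-H,-H)$. □

### 3.4 Complexity analysis

**Theorem 12.** *If the idle time costs are convex, an optimal schedule for (1) can be found, or infeasibility detected, in expected time*

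$$O\bigl(W+N\sqrt W\log^6(N+W)\bigr).$$

*Proof.* The records of all modes of single stages are built once, in $O(N+W)$ time.

Fix $B$ with $1\le B\le W$. The intervals of the recursion form a binary tree. Call an interval *light* if it is a single stage or contains at most $B$ bounded idle segments, and *heavy* otherwise. There are at most $W/B$ heavy intervals at each depth.

*Storage.* A call on $I$ uses three families of words on $I$: the guess, the words $\hat e^j$, and the restrictions to $I$ of its output words. We store each family by its cuts (5). For the output, $q(k,\mu)$ is the number of words whose $k$-th letter is at most $\mu$. Each output word also points to the input word it extends. These pointers are monotone, and a passive word has $\hat e^j_k\le\mu$ exactly when $j<o(k,\mu)$. So prefix counts update all cuts, pointers and owners in $O(M+N_I)$ time per call.

On a subinterval $I'$ of the tree, the cuts divide a family into at most $N_{I'}$ runs of equal words. For every light $I'\subseteq I$, we sort these cuts and compute one record per run. Each record is obtained from the records on the two halves of $I'$ by Lemma 11. For the guess, we do this as soon as the last stage of $I'$ has been processed.

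A call builds $O(N_I\Lambda)$ records. The whole run therefore builds $O(N\Lambda^2)$ records, in $O(NB\Lambda^4)$ time.

*Evaluation.* Every word that we evaluate is an input word of a call, followed by a prefix of a word in one of that call's families. The input word consists of $O(\Lambda)$ pieces, each belonging to the output family of an earlier call. The prefix covers $O(\Lambda)$ completed intervals of the tree.

Split the heavy intervals until all are light. The word is then described by $O(\Lambda W/B)$ stored records, each found by binary search among the cuts. Put the zero kernel in front of them, so that $y_0$ is free. Lemma 10 gives $\phi_c(t)$ in $O(\Lambda^4W/B)$ time.

By Lemma 8, the expected time of the run is

$$O\bigl(W+N(B+W/B)\Lambda^6\bigr).\tag{8}$$

The final chain has $O(N)$ words and contains an optimal one. We append the zero kernel and evaluate each word to find the best. We then apply Lemma 10 to the single stages of that word, which yields all start and end times. The schedule is optimal by Lemma 2. These last steps fit within (8), and we take $B=\sqrt W$. □

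For linear idle time costs, $W=1$ and the bound is $O(N\log^6N)$. If each idle time must lie in an interval on which its cost is linear, then $W\le n$ and the bound is $O(N\sqrt n\log^6N)$.

## 4 General idle time costs

### 4.1 The optimal cost function

As in [17], let $\Sigma_i(t)$ be the least cost of scheduling $T_1,\dots,T_i$ with $C_i=t$, here within the horizon $J$. In this subsection the $w_i$ are still convex. By Lemmas 2 and 4, each $\Sigma_i$ is the minimum of $O(N)$ convex functions.

Call $t$ a *corner* of $g$ *with slope* $p$ if $g(t)$ is finite and $t$ is a strict local minimizer of $u\mapsto g(u)-pu$. The slopes of a given corner form an interval.

**Lemma 13.** *If the idle time costs are convex, $\Sigma_n$ has $O(NW)$ corners.*

*Proof.* Fix $p$. A corner of $\Sigma_i$ with slope $p$ is also a corner with slope $p$ of any of the $O(N)$ convex functions that attains the minimum there. A convex function has at most one such corner. So $\Sigma_i$ has $O(N)$ corners with slope $p$.

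Let $h(t)=\min_{s+d=t}\Sigma_i(s)+w_i(d)$, and let $w_i$ have $b_i$ bounded idle segments. Let $t$ be a corner of $h$ with slope $p$, and let $t=s+d$ be an optimal decomposition. Varying $s$ and $d$ separately shows that they are corners of $\Sigma_i$ and $w_i$ with slope $p$.

Suppose that the same $s$ is used with $d_1<\dots<d_z$ and slopes $p_1,\dots,p_z$. Then $p_l<p_{l+1}$, and the slope of a bounded segment of $w_i$ lies strictly between them. So $s$ is a corner with at least $z-1$ of these $b_i$ slopes. Summing over $s$, we see that $h$ has at most $O(Nb_i)$ more corners than $\Sigma_i$.

Now take a corner $C$ of $\Sigma_{i+1}$ that is not the end time of an endpoint of a mode. Near $C$, the function $\Sigma_{i+1}$ equals $h(S(\cdot))$ plus an affine function, where $S$ is affine. As $C$ is a corner, $S$ is not constant and $S(C)$ is a corner of $h$. By (M), distinct such $C$ give distinct $S(C)$. So a task adds at most two corners per mode, and this also holds for $T_1$. Summing over $i$ proves the lemma. □

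**Lemma 14.** *If the idle time costs are convex, one can compute $O(NW)$ closed segments whose lower envelope is $\Sigma_n$, in expected time $O(NW\Lambda^6)$.*

*Proof.* Run the algorithm with $B=W$. By (8) this takes the stated time, and every word of the final chain now has a single record. Multiply it on the left by the zero kernel and splice the response. This gives access in $O(\Lambda)$ time to the values and breakpoints of the corresponding function, which we denote by $\phi_j$.

By Lemma 3, the point where one $\phi_j$ overtakes another is found by binary search in $O(\Lambda^2)$ time. The usual stack scan for functions that cross once then covers $J$ by closed intervals $E_j$ with disjoint interiors, such that $\phi_j$ is minimal on $E_j$. The endpoints are quotients of affine functions of $\Omega$. They can be compared in constant time, and they converge as $\Omega\to\infty$. Let $\bar E_j$ be the limit intervals.

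Each $t\in J$ lies in some $E_j$ for arbitrarily large $\Omega$. For that $j$, we have $t\in\bar E_j$ and $\Sigma_n(t)=\phi_j^\infty(t)$. This applies in particular to every interior point of $\bar E_j$. So $\Sigma_n$ is the lower envelope of the functions $\phi_j^\infty$ restricted to $\bar E_j$.

Write $\phi_j=F_j+\Omega G_j$. The function $G_j$ is convex and nonnegative, so binary search finds the interval where it vanishes. There $\phi_j^\infty=F_j$, and elsewhere $\phi_j^\infty=\infty$. List the segments of $\phi_j$ on the intersection of this interval with $\bar E_j$. Every interior breakpoint listed is a corner of $\Sigma_n$, so Lemma 13 bounds the total. □

### 4.2 Algorithm and complexity

We now drop convexity and meet in the middle, as Horowitz and Sahni [14] did for the knapsack problem.

**Theorem 15.** *For arbitrary piecewise linear idle time costs, problem (1) can be solved in expected time*

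$$O\bigl(N\sqrt{\rho P}\,\log^7(NP)\bigr).$$

*Proof.* Let $h\le n$ be the largest index such that $P_1=\prod_{i<h}\|w_i\|\le\sqrt{\rho P}$. Either $h=n$ or $\rho P_1>\sqrt{\rho P}$. In both cases $P_2=P/P_1\le\sqrt{\rho P}$.

The first part of the instance consists of $T_1,\dots,T_h$. Replace each of its idle time costs by one closed segment on which it is finite, in all possible ways. This gives at most $P_1$ instances with convex idle time costs. A bounded segment can be chosen only when $\|w_i\|\ge2$, so each of these instances has $W\le1+\log_2P$. Apply Lemma 14 to each of them, keeping the horizon $J$ of the original instance. The lower envelope of all the resulting segments is the least cost of the first part, as a function of $C_h$.

The second part consists of a task with zero duration and zero cost, followed by $w_h,T_{h+1},\dots,T_n$. Reverse its order and map $(S,C)$ to $(-C,-S)$. This preserves (M) and all idle lengths. The same construction, applied to at most $P_2$ instances, gives the least cost of the second part as a function of $C_h$.

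There are $z=O(N\sqrt{\rho P}\log 2P)$ segments in all. Both envelopes can be computed in $O(z\log z)$ time [13], and a sweep minimizes their sum. The two segments that attain the minimum identify one idle segment for each $i$. Theorem 12, applied to this choice, gives an optimal schedule. The calls to Lemma 14 dominate the running time. □

Since $\rho\le P$, this always saves the factor $n$ in $O(nNP)$, up to logarithms. When $\rho$ is bounded, it also replaces the exponential factor $P$ by its square root.

## 5 A reduction from negative triangles

In the *negative triangle problem*, we are given integer $\nu\times\nu$ matrices $a,b,c$. We must decide whether $a_{uv}+b_{vz}+c_{uz}<0$ for some $u,v,z$.

**Theorem 16.** *This problem reduces, in $O(\nu^2)$ operations, to one instance of (1) with zero durations, convex idle time costs and $N+W=O(\nu^2)$. Hence an $O((N+W)^\theta)$ algorithm for such instances, with $\theta\ge1$, detects negative triangles in $O(\nu^{2\theta})$ time.*

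*Proof.* Let $Q$ exceed three times the largest absolute value of an entry. The tasks are $T_0,\dots,T_\nu$. The idle time $d_v=C_v-C_{v-1}$ must lie in $[0,\nu]$. Its cost $w_v$ vanishes at $0$ and has slope $Qy+b_{vy}$ on $[y-1,y]$, so it is convex. Define

$$\lambda(u,v,y,z)=Q(y-z)+a_{uv}+b_{vy}+c_{uz},\qquad \kappa_{uz}=-\sum_v\sum_{y<z}\lambda(u,v,y,z).$$

All the $\kappa_{uz}$ can be computed in $O(\nu^2)$ operations from the row sums of $a$ and the prefix sums of the column sums of $b$.

Put $\tau_u=u(\nu^2+2)$ and $Z_u=[\tau_u-\nu^2,\tau_u+1]$. These intervals are disjoint. With $a_{u0}=a_{u,\nu+1}=0$, let $f_v(t)=(a_{uv}-a_{u,v+1})t$ on $Z_u$, and let $f_v=\infty$ outside these intervals. We then make two changes:

- $T_\nu$ may complete only in the intervals $[\tau_u,\tau_u+1]$.
- On $Z_u$, we add $\min_z\{(c_{uz}-Qz)(\tau_u-t)+\kappa_{uz}\}$ to $f_0$. These lines are sorted by slope, so their envelope is computed in $O(\nu)$ time.

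If $C_\nu=\tau_u+\varepsilon$ with $0\le\varepsilon\le1$, then every choice of idle times keeps all tasks in $Z_u$. The total cost is

$$\min_z\Bigl\{\kappa_{uz}+(Qz-c_{uz})\varepsilon+\sum_v\bigl(w_v(d_v)+(a_{uv}+c_{uz}-Qz)d_v\bigr)\Bigr\}.$$

For fixed $u$ and $z$, it is optimal to take $\varepsilon=0$. By convexity, the minimum of the $v$-th term is $\sum_y\min(0,\lambda(u,v,y,z))$. The terms with $y>z$ vanish. Those with $y<z$ are negative, and $\kappa_{uz}$ cancels them. So the optimal cost is

$$\min_{u,z}\sum_v\min(0,\ a_{uv}+b_{vz}+c_{uz}),$$

which is negative exactly when a negative triangle exists. □

On these instances, Theorem 12 gives $\tilde O(\nu^3)$, the cost of enumerating the triangles up to logarithms. The negative triangle problem is subcubically equivalent to all-pairs shortest paths [18]. The first truly subcubic algorithms for these problems appeared only recently and rely on fast matrix products [3]. We therefore do not claim that the exponent $3/2$ is optimal. However, a near-linear algorithm for convex idle time costs would detect negative triangles in near-quadratic time, far below the known bounds.

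## 6 Conclusion

With piecewise linear data, a sequence of tasks with nonconvex completion costs and time-dependent durations can be timed in near-linear expected time when the idle time costs are linear. For convex idle time costs, the expected time is $\tilde O(N\sqrt W+W)$. For general ones, the factor $nP$ in Sourd's bound becomes $\sqrt{\rho P}$, up to logarithms.

These results concern a single sequence. The tree precedence graphs and the filtering problem of [17] are not covered. It also remains open whether the randomization can be removed, and whether the logarithmic factors can be reduced enough for practical use.

## References

[1] P.K. Agarwal, J.M. Phillips, and B. Sadri, *Lipschitz unimodal and isotonic regression on paths and trees*, arXiv:0912.5182 (2009).

[2] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica **2** (1987), 195–208.

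[3] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783 (2026).

[4] J. Blauth, S. Held, D. Müller, N. Schlomberg, V. Traub, T. Tröbst, and J. Vygen, *Vehicle routing with time-dependent travel times: theory, practice, and benchmarks*, arXiv:2205.00889 (2022).

[5] J.R. Driscoll, N. Sarnak, D.D. Sleator, and R.E. Tarjan, *Making data structures persistent*, Journal of Computer and System Sciences **38** (1989), 86–124.

[6] F. Ergün, S. Kannan, S.R. Kumar, R. Rubinfeld, and M. Viswanathan, *Spot-checkers*, Journal of Computer and System Sciences **60** (2000), 717–751.

[7] G.N. Frederickson and D.B. Johnson, *The complexity of selection and ranking in X+Y and matrices with sorted columns*, Journal of Computer and System Sciences **24** (1982), 197–208.

[8] M.R. Garey, R.E. Tarjan, and G.T. Wilfong, *One-processor scheduling with symmetric earliness and tardiness penalties*, Mathematics of Operations Research **13** (1988), 330–348.

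[9] L.J. Guibas and J. Hershberger, *Optimal shortest path queries in a simple polygon*, Journal of Computer and System Sciences **39** (1989), 126–152.

[10] H. Hashimoto, T. Ibaraki, S. Imahori, and M. Yagiura, *The vehicle routing problem with flexible time windows and traveling times*, Discrete Applied Mathematics **154** (2006), 2271–2290.

[11] H. Hashimoto, M. Yagiura, and T. Ibaraki, *An iterated local search algorithm for the time-dependent vehicle routing problem with time windows*, Discrete Optimization **5** (2008), 434–456.

[12] Y. Hendel and F. Sourd, *An improved earliness-tardiness timing algorithm*, Computers & Operations Research **34** (2007), 2931–2938.

[13] J. Hershberger, *Finding the upper envelope of n line segments in O(n log n) time*, Information Processing Letters **33** (1989), 169–174.

[14] E. Horowitz and S. Sahni, *Computing partitions with applications to the knapsack problem*, Journal of the ACM **21** (1974), 277–292.

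[15] T. Ibaraki, S. Imahori, M. Kubo, T. Masuda, T. Uno, and M. Yagiura, *Effective local search algorithms for routing and scheduling problems with general time-window constraints*, Transportation Science **39** (2005), 206–232.

[16] V. Kolmogorov, T. Pock, and M. Rolínek, *Total variation on a tree*, arXiv:1502.07770 (2015).

[17] F. Sourd, *Scheduling a sequence of tasks with general completion costs*, preprint (2002). Journal version: European Journal of Operational Research **165** (2005), 82–96. The bounds quoted here are those of the preprint.

[18] V. Vassilevska Williams and R.R. Williams, *Subcubic equivalences between path, matrix, and triangle problems*, Journal of the ACM **65** (2018), article 27.

[19] T. Vidal, T.G. Crainic, M. Gendreau, and C. Prins, *Timing problems and algorithms: time decisions for sequences of activities*, Networks **65** (2015), 102–128.

[20] T. Vidal, D. Gribel, and P. Jaillet, *Separable convex optimization with nested lower and upper constraints*, INFORMS Journal on Optimization **1** (2019), 71–90.
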